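# On Explaining Typical Observations in Probabilistic Networks of Small Entropic Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** A maximum probability assignment, or MPA, can be found efficiently if a probabilistic network has small treewidth, or if the assignment has large joint probability. We study a parameter that draws on both ideas. The *entropic width* measures the bags of a tree decomposition by their conditional Rényi entropy, of a fixed order below one, instead of by their size. Given a bound $h$ on this width, our randomised algorithm samples from the posterior distribution in time polynomial in the network's size, $2^h$ and $1/\delta$. Its total variation error is at most $\delta$, on average over observations generated by the network. For such observations, it also finds an exact MPA whenever the MPA has *posterior* probability at least $p$, with failure probability $\delta$ and a further cost polynomial in $1/p$. The algorithm is not given a tree decomposition and does not construct one.

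## 1 INTRODUCTION

Explaining a set of observations is a basic task in diagnostic reasoning. In a probabilistic network, a best explanation is an assignment to all variables that agrees with the observations and has maximum probability. Finding such an MPA is NP-hard [2], which raises the question of what makes an instance easy.

Two answers are well known. If the network has small treewidth, junction-tree propagation applies [3, 4]. If the explanation is probable, search applies: H.L. Bodlaender, F. van den Eijkhof and L.C. van der Gaag have shown that an assignment of joint probability at least a fixed $p$ can be found in linear time [1]. The first answer ignores the network's probabilities, and the second ignores its topology. In a large network, moreover, all joint probabilities tend to be exponentially small.

A natural combination is to require an explanation to be probable only *locally*, on each bag of some tree decomposition. The bags can then be large, as long as few of their values matter. F. Jensen and S.K. Andersen have exploited this idea by deleting small entries from a junction tree [5], and U. Kjærulff by sampling within its cliques [6]. Such methods need a suitable decomposition to start from. Approximation algorithms for treewidth, such as [7], do not supply one, since they count all values of a bag, however improbable.

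In this paper, we show that for typical observations it suffices that a suitable decomposition *exists*. We present a single algorithm that competes, in time polynomial in $M$, with every junction tree that has been pruned to $M$ entries per bag. The pruning may even adapt to the observations as they are entered. On the assignments that such a tree retains, the algorithm's output distribution dominates the posterior distribution, up to an error that is small on average over observations drawn from the network. As a consequence, networks of logarithmic entropic width admit polynomial-time approximate inference for these observations, whatever their treewidth. No zero probabilities are required, and the observations may have exponentially small probability. To our knowledge, no polynomial-time guarantee of this kind was available before. The closest analogue we know is due to H. Chen and V. Dalmau, who decide constraint satisfaction problems of bounded generalised hypertree width without a decomposition [8].

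The algorithm combines two known moves. One is a backtracking random walk on a search tree, after A. Sinclair and M. Jerrum [9]. The other exchanges a cluster on which two assignments disagree; it is used in replica Monte Carlo methods [10, 11] and in genetic algorithms [12]. P. Caputo and A. Sinclair have proved fast convergence of related exchange dynamics when interactions are weak [13]. We allow interactions of any strength and do not prove convergence. Instead we use *local stationarity*, a method of K. Liu et al. [14] that D. Rohatgi et al. have applied to the backtracking walk [15]. Our main new step shows that a locally stationary population carries out junction-tree propagation along a decomposition that is unknown to it.

Sections 2 and 3 contain notation and definitions. We describe the algorithm in Section 4 and analyse it in Section 5. Section 6 explains the restrictions in our results, and Section 7 concludes.

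## 2 PRELIMINARIES

A probabilistic network $B$ has binary variables $V=\{V_1,\ldots,V_n\}$, indexed in a fixed topological order, and defines $\Pr(V)=\prod_i\Pr(V_i\mid\pi(V_i))$. As in [1], its tables contain fractions written in binary. We write $|B|$ for its size. The set of observed variables is $O$, and $o$ is an assignment to $O$. For $Y\subseteq V$, we let $Y^t=Y\cap\{V_1,\ldots,V_t\}$ and write $a_Y$ for the restriction of an assignment $a$ to $Y$. The restriction of $o$ to $O^t$ is $o^t$. Further, $x^+=\max(x,0)$, and $\|\cdot\|$ is the $\ell_1$-norm.

A *family* consists of a variable and its parents. The *moral graph* joins any two variables that share a family. A *tree decomposition* is a tree of *bags* $W\subseteq V$ such that every family lies in a bag, and the bags containing any given variable form a subtree. Each tree edge has a *separator* $S$, the intersection of its two bags. By removing redundant bags, we assume that there are at most $n$ bags.

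We use the standard junction-tree formula [3]. Let $\rho\ge0$ be a function of $V^t$ that is a product of functions of the sets $W^t$, and let $\rho(a_Y)$ denote its marginal sums. Whenever $\rho(a)>0$,

$$\rho(a)=\frac{\prod_W\rho(a_{W^t})}{\prod_S\rho(a_{S^t})}.\tag{1}$$

Our algorithms make random choices with rational probabilities. With fair coins only, the time bounds hold in expectation.

## 3 DEFINITIONS

We first formalise the pruned junction trees with which the algorithm competes.

**Definition 3.1** *A* beam *of size $M$ consists of a tree decomposition and, for every bag $W$, every $1\le t\le n$ and every $o^t$, a list of at most $M$ assignments to $W^t$. The beam* covers *an assignment $a$ to $V$ if, for all $W$ and $t$, the list for $W$, $t$ and $a_{O^t}$ contains $a_{W^t}$.*

A network of treewidth $k$ has a beam of size $2^{k+1}$ that covers everything. At the other extreme, a single bag whose lists contain the prefixes of probability at least $p$ gives a beam of size $\lfloor1/p\rfloor$. This beam is essentially the search tree of [1].

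For $0<\alpha<1$, the conditional Rényi entropy is

$$H_\alpha(Y\mid Z)=\frac{\alpha}{1-\alpha}\log_2\sum_z\Big(\sum_y\Pr(y\wedge z)^\alpha\Big)^{1/\alpha}.$$

It is at most the logarithm of the number of possible values of $Y$. It does not increase when we condition or drop variables from $Y$. Without conditioning, it is additive over independent sets of variables.

**Definition 3.2** *The $\alpha$-width of a tree decomposition is $\max_{W,t}H_\alpha(W^t\mid O^t)$. The* entropic width *$h_\alpha$ is the least $\alpha$-width of a tree decomposition.*

The entropic width is at most the treewidth plus one, and can be far smaller. Consider a network of treewidth $k\ge2$ whose unobserved variables are $r$ roots, each true with probability $1/k^2$. Then $h_{1/2}\le2(k+1)\log_2(1+1/k)\le4$, although $k$ is arbitrary and every assignment has probability at most $e^{-r/k^2}$.

The following lemma is an application of E. Arikan's guessing inequality [16].

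**Lemma 3.3** *If $h_\alpha\le h$, then some beam of size $M=\lceil2^h(n^2/\delta)^{\alpha/(1-\alpha)}\rceil$ covers assignments of total probability at least $1-\delta$.*

**Proof.** In an optimal decomposition, list the $M$ most probable values of $W^t$ given $o^t$. The rank of a value $y$ is at most $\sum_{y'}(\Pr(y'\wedge o^t)/\Pr(y\wedge o^t))^\alpha$. With $s=(1-\alpha)/\alpha$, the $s$th moment of the rank is therefore at most $2^{sh}$. By Markov's inequality, the rank exceeds $M$ with probability at most $\delta/n^2$. Summing over $W$ and $t$ proves the lemma. □

## 4 THE ALGORITHM

### 4.1 Populations and moves

A *node of depth $t$* is an assignment $a$ to $V^t$ that is consistent with $o$ and has $\Pr(a)>0$. Its parent $a^-$ is its restriction to $V^{t-1}$, and the empty assignment is the *root*. The nodes of depth $t$ have total probability $P_t=\Pr(o^t)$.

Fix a depth bound $m\le n$ and positive multipliers $z_0=1,z_1,\ldots,z_m$. A node $a$ of depth $t$ has *weight* $w(a)=z_t\Pr(a)$. The *load* of depth $t$ is $I_t=z_tP_t$, and $I=I_1+\cdots+I_m$. The algorithm does not know the loads.

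A *population* is a tuple $\omega=(\omega_1,\ldots,\omega_K)$ of nodes of depth at most $m$, called its *members*. Its weight is $w(\omega)=\prod_iw(\omega_i)$, and $N_t$ is its number of members of depth $t$. In the *initial population*, all members equal the root. There are two types of move.

- STEP$(i,t)$, for $1\le t\le m$. If $\omega_i$ has depth $t-1$ or $t$, let $b$ be its prefix of depth $t-1$. Redraw $\omega_i$ from $b$ and the children of $b$, in proportion to weight.
- CROSS$(i,j,v)$, for $i<j$ and $v\in V$. If $\omega_i$ and $\omega_j$ have equal depth and disagree on $v$, consider the subgraph of the moral graph induced by the variables on which they disagree. With probability $\frac12$, exchange their values on the component of $v$.

A move whose condition fails does nothing. The number $U$ of moves is at most $nK^2$.

**Lemma 4.1** *For every move, the populations can be partitioned into cells such that the move redraws the population from its cell in proportion to weight.*

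**Proof.** For STEP this holds by definition. The exchange in CROSS leaves the set of disagreements unchanged, so it is an involution. A family is a clique, so its disagreements lie either all inside or all outside the exchanged component. Its two table entries are thus either swapped or kept, and $\Pr(\omega_i)\Pr(\omega_j)$ is preserved. Observed values do not change. The orbits of the involution are the required cells. □

A *run* draws $s$ uniformly from $\{0,\ldots,T-1\}$ and performs $s$ independent, uniformly chosen moves.

### 4.2 The sampling procedure

For an integer $M\ge1$ and a rational $0<\delta<1$, we set

$$\gamma=\frac{\delta}{18},\quad\sigma=\frac{\delta}{4n^2M},\quad\theta=\frac{\sigma}{128},\quad R=\frac{64}{\sigma},\quad L=\Big\lceil\frac{nR}{\gamma}\Big\rceil,\quad\kappa=\frac{\theta}{8(L+n)R},\quad\iota=\kappa^2\sigma,$$

$$J=\Big\lceil\log_2\frac1\iota\Big\rceil,\quad\xi=\frac{\gamma\sigma\iota}{16n^2},\quad\eta=\frac{\gamma\sigma}{4n^3J},\quad K=\Big\lceil\frac{3n}{\xi^2\eta}\Big\rceil,\quad T=\Big\lceil\frac{8n^4K^5}{\eta^2}\Big\rceil.$$

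The procedure first calibrates the multipliers, one depth at a time. It then raises the last multiplier in stages.

> **procedure** SAMPLE$(B,o,M,\delta)$
> &emsp;**for** $m:=1$ **to** $n$ **do**
> &emsp;&emsp;try $z_m:=2^j\kappa z_{m-1}$ for $j=0,\ldots,J$, each time performing a run with depth bound $m$ from the initial population, and stop as soon as a run ends with $N_m\ge\theta K$;
> &emsp;&emsp;**if** no run does **then return** *failure* **endif**;
> &emsp;&emsp;$z_m:=(8\kappa/\theta)\,z_m$
> &emsp;**endfor**;
> &emsp;$z:=z_n$; $\omega:=$ the initial population; draw $\ell$ uniformly from $\{1,\ldots,L\}$;
> &emsp;**for** $j:=1$ **to** $\ell$ **do** $z_n:=jz$; update $\omega$ by a run **endfor**;
> &emsp;**return** a uniformly chosen member of depth $n$, or *failure* if there is none.

All numbers involved have polynomial length, so the running time is polynomial in $|B|$, $M$ and $1/\delta$. We write $\nu(a\mid o)$ for the probability that $a$ is returned.

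## 5 ANALYSIS OF THE ALGORITHM

Throughout this section we fix a tree decomposition. It occurs in the proofs only.

### 5.1 Corridors

A set $\Omega$ of assignments to $V^t$ is a *join* if it contains every assignment that, on each $W^t$, agrees with some element of $\Omega$. Equivalently, it is defined by separate conditions on the sets $W^t$. A *class* of $\Omega$ is a non-empty set of the form $\{a\in\Omega:a_{W^t}=y\}$.

A *corridor* for $o$ is a sequence $\Omega_0,\ldots,\Omega_n$, where $\Omega_t$ is a non-empty join consisting of nodes of depth $t$, such that for $t\ge1$:

- the parent of every element of $\Omega_t$ lies in $\Omega_{t-1}$;
- every class of $\Omega_t$ has probability at least $\sigma P_{t-1}$.

Since $P_{t-1}\ge P_t$, each bag gives at most $1/\sigma$ classes at each depth. Moreover,

$$P_t\ge\Pr(\Omega_t)\ge\sigma P_{t-1}\ge\sigma P_t.\tag{2}$$

**Lemma 5.1** *For every beam of size $M$ there are sets $\Omega_n(o)$, each either empty or the last set of a corridor for $o$, such that the covered assignments $a\notin\Omega_n(a_O)$ have total probability at most $\delta/2$.*

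**Proof.** Let $\Omega_0$ consist of the root. To obtain $\Omega_t$, start with the children of elements of $\Omega_{t-1}$ whose values on all $W^t$ are listed. This set is a join, because being a node is a condition on separate families. While there is a class of probability below $\sigma P_{t-1}$, delete the first such class in some fixed order. The result is a join that depends on $o^t$ only. If $\Omega_n$ is non-empty, we have a corridor.

At most $nM$ classes are deleted at depth $t$. As $\sum_{o^t}P_{t-1}\le2$, the probability deleted over all $t$ and $o^t$ is at most $2n^2M\sigma=\delta/2$. Every covered assignment of positive probability outside $\Omega_n(a_O)$ has a deleted prefix. □

### 5.2 The effect of a run

A distribution $\lambda$ on populations is *dominated* if $\lambda\le w$ pointwise. The point mass on the initial population is dominated, and raising a multiplier preserves domination. Writing $\lambda Q$ for the distribution after the move $Q$, we define

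$$F(\lambda)=\sum_\omega\lambda(\omega)\ln\frac{w(\omega)}{\lambda(\omega)},\qquad\Delta(\lambda)=\sum_Q\|\lambda-\lambda Q\|.$$

The populations have total weight $(1+I)^K$, so Jensen's inequality gives $F\le KI$. For dominated distributions, $F\ge0$. Part *b* below is the local stationarity argument of [14].

**Lemma 5.2** *Let $I\le1$, and let $\lambda$ result from a run started in a dominated distribution $\lambda_0$. Then:*

*a. $\lambda$ is dominated and $F(\lambda)\ge F(\lambda_0)$.*

*b. $\Delta(\lambda)\le\eta/(2n)$.*

*c. If $y\ge\theta$ and $I\le y/4$, then $N_0>(1-y)K$ with probability at least $1-\eta$.*

**Proof.** By Lemma 4.1, for any distribution $\mu$ and any $\omega$ in a cell $C$ of $Q$, we have $\mu Q(\omega)=w(\omega)\mu(C)/w(C)$. Hence $Q$ preserves domination and, by Pinsker's inequality,

$$F(\mu Q)-F(\mu)=\sum_\omega\mu(\omega)\ln\frac{\mu(\omega)}{\mu Q(\omega)}\ge\tfrac12\|\mu-\mu Q\|^2.$$

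Let $\lambda_s$ be the distribution after $s$ random moves. Concavity of $F$ and the Cauchy–Schwarz inequality give $F(\lambda_{s+1})-F(\lambda_s)\ge\Delta(\lambda_s)^2/(2U^2)$. Since $\lambda$ is the average of $\lambda_0,\ldots,\lambda_{T-1}$, part *a* follows. The increments sum to at most $K$ and $\Delta$ is convex, so $\Delta(\lambda)\le U\sqrt{2K/T}\le\eta/(2n)$.

For part *c*, domination gives $\mathbb E\,e^{K-N_0}\le(1+eI)^K\le e^{eyK/4}$. The event $K-N_0\ge yK$ thus has probability at most $e^{-\theta K/4}\le4/(\theta K)\le\eta$. □

### 5.3 Hidden propagation

Fix a corridor and a depth $t\le m$. For a population, let $N(a_Y)$ count the members in $\Omega_t$ that agree with $a$ on $Y$. In analogy with (1), put

$$\hat N_t(a)=\frac{\prod_WN(a_{W^t})}{\prod_SN(a_{S^t})},$$

with value zero if a factor vanishes. This function is zero outside $\Omega_t$ and is a product of functions of the sets $W^t$. Note that $\hat N_0=N_0$ at the root.

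We relate $\hat N_t$ to the population through an imaginary *shuffle at depth $t$*. Choose a top bag and process the edges of the decomposition downwards. For an edge with separator $S$, let $D$ consist of the variables of $V^t\setminus S$ that occur below the edge. Group the members in $\Omega_t$ by their values on $S^t$. Within each group, permute the restrictions to $D$ uniformly at random. Since $\Omega_t$ is a join, the members stay in $\Omega_t$. All counts, and hence $\hat N_t$, are preserved.

**Lemma 5.3** *The shuffle at depth $t$ has the following properties.*

*a. It changes any distribution $\lambda$ by at most $2n\Delta(\lambda)$ in $\ell_1$-norm.*

*b. Let $g$ map nodes to $[0,1]$ and vanish outside $\Omega_t$. After shuffling a fixed population, $\sum_ig(\omega_i)$ has mean $\sum_a\hat N_t(a)g(a)$ and variance at most $2nK$.*

**Proof.** *a.* For a permutation $\tau$ of the populations, let $d(\tau)=\|\lambda-\lambda\circ\tau\|$. This quantity is subadditive under composition. If $\chi_{ijv}$ is the exchange belonging to $Q=$ CROSS$(i,j,v)$, then $d(\chi_{ijv})=2\|\lambda-\lambda Q\|$.

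Fix an edge. Let $\tau_{ij}$ exchange the values of $\omega_i$ and $\omega_j$ on $D$ if both have depth $t$ and they agree on $S^t$, and let it do nothing otherwise. In the former case, every component of disagreement lies inside $D$ or is disjoint from it. So $\tau_{ij}$ is a product, over $v\in D$, of the following maps: apply $\chi_{ijv}$ if this case holds and $v$ is the first variable of a component. These conditions are unaffected by exchanges between the two members. Each factor is therefore an involution that agrees everywhere with either $\chi_{ijv}$ or the identity. Hence $d(\tau_{ij})\le\sum_vd(\chi_{ijv})$.

The random permutations for the edge can be generated in steps $j=1,\ldots,K$. If $\omega_j\in\Omega_t$, step $j$ chooses $i\le j$ uniformly from the group of $j$ and applies $\tau_{ij}$, where $\tau_{jj}$ is the identity. The groups do not change, so this step replaces $\lambda(\omega)$ by an average of values $\lambda(\tau_{ij}\omega)$. It thus changes $\lambda$ by at most $\sum_{i<j}d(\tau_{ij})$. For any Markov kernels $Q,Q'$ we have $\|\lambda QQ'-\lambda\|\le\|\lambda Q-\lambda\|+\|\lambda Q'-\lambda\|$. Summing over all steps and fewer than $n$ edges gives the bound.

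*b.* Let $s$ members lie in $\Omega_t$; the case $s\le1$ is immediate. For each bag, give the $s$ restrictions of these members distinct labels. Let the permutations at an edge move the labels of all bags below it.

A uniformly chosen one of these members has a uniform label at the top bag. At every other bag, it receives a uniform label among those that match its values on the separator. This process produces $a$ with probability $\hat N_t(a)/s$, which gives the mean. By induction down the tree, its label at every bag is uniform among all $s$.

Two distinct random members follow the same process without replacement. Two independent copies of the process share a label with probability at most $n/s$, and every outcome without a shared label is at least as likely without replacement. The two joint distributions are thus within total variation distance $n/s$. If the mean is $s\bar g$, the second moment is at most $s+s(s-1)(\bar g^2+n/s)$. The variance is at most $(n+1)s\le2nK$. □

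The next lemma is the core of the analysis. Conditioning on successive observations could amplify an additive error exponentially. Formula (1), however, turns additive errors in the class counts into a *relative* error on every assignment, and relative errors merely add up.

**Lemma 5.4** *Suppose that $o$ has a corridor, that $I\le\frac18$, and that $I_t\ge\iota$ for all $t\le m$. After a run from a dominated distribution, with probability at least $1-4\eta n^2/\sigma$,*

$$N_0\ge K/2\quad\text{and}\quad\hat N_m(a)\ge(1-\gamma)N_0\,w(a)\ \text{ for all }a\in\Omega_m.$$

**Proof.** Let $A$ be a class of $\Omega_t$, with $1\le t\le m$, and let $N(A)$ count the members in $A$. For a node $b$, put

$$g_A(b)=\sum_{a\in A,\ a^-=b}\frac{w(a)}{w(b)}.$$

This function vanishes outside $\Omega_{t-1}$ and is at most $y_t=\max(1,z_t/z_{t-1})$.

Apply STEP$(i,t)$ for all $i$ to any fixed population. The variables $\mathbf 1_A(\omega_i)-g_A(\omega_i)$ are then independent, have mean zero, and are at most $y_t$ in absolute value. By Chebyshev's inequality,

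$$\Big|N(A)-\sum_ig_A(\omega_i)\Big|\le\xi Ky_t$$

fails with probability at most $1/(\xi^2K)$. Similarly, by Lemma 5.3.*b*, after a shuffle at depth $t-1$,

$$\Big|\sum_ig_A(\omega_i)-\sum_b\hat N_{t-1}(b)g_A(b)\Big|\le\xi Ky_t$$

fails with probability at most $2n/(\xi^2K)$. By Lemmas 5.2.*b* and 5.3.*a*, each of these two operations changes the distribution after the run by at most $\eta$. So, without either being performed,

$$\Big|N(A)-\sum_b\hat N_{t-1}(b)g_A(b)\Big|\le2\xi Ky_t\tag{3}$$

fails with probability at most $2\eta+3n/(\xi^2K)\le3\eta$. There are at most $n^2/\sigma$ classes, and $N_0\ge K/2$ fails with probability at most $\eta$ by Lemma 5.2.*c*. With the stated probability, therefore, $N_0\ge K/2$ and (3) holds for all classes.

On this event we prove by induction that $\hat N_t\ge(1-\gamma t/n)N_0w$ on $\Omega_t$. For $t=0$ we have equality. For $t\ge1$, define

$$\rho(a)=\hat N_{t-1}(a^-)\,\frac{w(a)}{w(a^-)}\quad\text{for }a\in\Omega_t,$$

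and $\rho=0$ elsewhere. The quotient is a constant times a table entry of $V_t$, and $\Omega_t$ is a join. Hence $\rho$ is a product of functions of the sets $W^t$, and (1) applies. The sum in (3) equals $\rho(A)$.

By induction, $\rho\ge(1-\gamma(t-1)/n)N_0w\ge Kw/4$ on $\Omega_t$. Also, $z_tP_{t-1}$ is at least $I_t$ and equals $I_{t-1}z_t/z_{t-1}$, so it is at least $\iota y_t$. Every class therefore satisfies

$$\rho(A)\ge\tfrac14Kz_t\sigma P_{t-1}\ge\tfrac14K\sigma\iota y_t.$$

Now (3) gives $|N(A)-\rho(A)|\le x\rho(A)$, where $x=8\xi/(\sigma\iota)=\gamma/(2n^2)$. The same relative bound holds for separator counts, which are sums of class counts. Comparing the definition of $\hat N_t$ with (1), we find

$$\hat N_t\ge\Big(\frac{1-x}{1+x}\Big)^n\rho\ge(1-\gamma/n)\,\rho$$

on $\Omega_t$. This completes the induction. □

### 5.4 The main results

We first bound the error for an individual set of observations.

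**Proposition 5.5** *For every $o$ and every corridor for $o$,*

$$\sum_{a\in\Omega_n}\big(\Pr(a\mid o)-\nu(a\mid o)\big)^+\le\delta/2.$$

**Proof.** We claim that, with probability at least $1-\gamma$, calibration ends with $\kappa\le I_t\le R\kappa$ for all $t\ge1$. Suppose this holds for $1\le t<m$. These loads then sum to at most $\theta/8$.

By (2), the first trial for depth $m$ has load $I_m=\kappa I_{m-1}P_m/P_{m-1}\in[\iota,\kappa]$. Each further trial doubles this load. A trial with $I_m\le\theta/8$ succeeds with probability at most $\eta$, by Lemma 5.2.*c*. One of the first $J$ trial values gives $\frac1{32}\le I_m<\frac1{16}$. If that trial is reached, Lemma 5.4 and (2) show that, except with probability $4\eta n^2/\sigma$,

$$N_m\ge\sum_a\hat N_m(a)\ge\tfrac14K\sigma I_m\ge\theta K.$$

Apart from these exceptions, the accepted load lies between $\theta/8$ and $\frac1{16}$, and rescaling puts it in $[\kappa,R\kappa]$. The total failure probability is at most $nJ\cdot4\eta n^2/\sigma=\gamma$, as claimed.

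Fix a successful calibration and let $u=zP_n\in[\kappa,R\kappa]$. For $z_n=jz$ with $j\le L+1$, the total load is at most $(n-1)R\kappa+(L+1)u$. This is at most $\theta/8$, and also at most $(1+\gamma)Lu$.

We must show that members outside the corridor do not crowd out those inside it. Imagine that all $L$ stages are performed, and that $z_n$ is raised once more at the end. Initially $F=0$, and runs do not decrease $F$. Raising $z_n$ after stage $j$ increases $F$ by $\mathbb E_j[N_n]\ln(1+1/j)$, where $\mathbb E_j$ refers to the end of that stage. Since $F\le KI$ at the end,

$$\sum_{j=1}^L\frac{\mathbb E_j[N_n]}{j+1}\le(1+\gamma)KLu.$$

For the actual final population, $r=N_n/((\ell+1)Ku)$ therefore has $\mathbb E\,r\le1+\gamma$.

Let $E$ be the event that $\hat N_n\ge(1-\gamma)^2Kw$ on $\Omega_n$. By Lemmas 5.2.*c* and 5.4, it has probability at least $1-\eta-4\eta n^2/\sigma\ge1-\gamma$. Put $c=\mathbf 1_E\cdot\ell/(\ell+1)$. As

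$$\mathbb E\,\frac1{\ell+1}\le\frac{\ln(L+1)}L\le L^{-1/2}\le\gamma,$$

we have $\mathbb E\,c\ge1-2\gamma$.

Suppose that the final population is shuffled at depth $n$ before a member is chosen. Given a population in $E$, Lemma 5.3.*b* shows that $a\in\Omega_n$ is returned with probability

$$\frac{\hat N_n(a)}{N_n}\ge(1-\gamma)^2\Pr(a\mid o)\,\frac cr\ge(1-\gamma)^2\Pr(a\mid o)\,(2c-r).$$

Here we used $w(a)=\ell u\Pr(a\mid o)$, $1/r\ge2-r$ and $c\le1$. Outside $E$, the last expression is not positive and so remains a lower bound. On averaging, $a$ is returned with probability at least

$$(1-\gamma)^2(1-5\gamma)\Pr(a\mid o)\ge(1-7\gamma)\Pr(a\mid o).$$

Omitting the shuffle adds at most $\eta\le\gamma$ to the sum in the proposition. Failed calibration adds at most $\gamma$. The total is at most $9\gamma=\delta/2$. □

**Theorem 5.6** *The procedure* SAMPLE *takes time polynomial in $|B|$, $M$ and $1/\delta$. For every beam of size $M$, on any tree decomposition,*

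$$\sum_{a\text{ covered}}\big(\Pr(a)-\Pr(a_O)\,\nu(a\mid a_O)\big)^+\le\delta.$$

**Proof.** Take the sets $\Omega_n(o)$ from Lemma 5.1. The covered assignments outside these sets contribute at most $\delta/2$. By Proposition 5.5, those inside contribute at most $\sum_o\Pr(o)\,\delta/2=\delta/2$. □

The beam need not cover most of the probability. For example, the one-bag beam from Section 3 with $\delta=p/2$ gives $\nu(a\mid a_O)\ge p/2$ for every $a$ with $\Pr(a)\ge p$. This recovers, in randomised polynomial time, the tractability shown in [1]. Further, since the algorithm does not depend on the beam, the theorem holds with error $k\delta$ for the union of $k$ beams on *different* decompositions.

**Proposition 5.7** *Fix $0<\alpha<1$, and let a bound $h\ge h_\alpha$ be given. Let $a^*$ be drawn from $\Pr$, and let $o=a^*_O$. Each of the following can be achieved in randomised time polynomial in $|B|$, $2^h$, $1/\delta$ and, for part b, $1/p$. Probabilities and expectations include the choice of $a^*$.*

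*a. Sampling from a distribution whose expected total variation distance to $\Pr(\cdot\mid o)$ is at most $\delta$.*

*b. Finding an MPA of posterior probability at least $p$: the probability that one exists and none is returned is at most $\delta$.*

*c. Finding, with probability at least $1-\delta$, an assignment that is consistent with $o$ and at least as probable as $a^*$.*

*d. Finding, for a given $X\subseteq V$ and with probability at least $1-\delta$, an assignment to $X$ whose posterior probability is within $\delta$ of the maximum.*

**Proof.** Part *a* follows from Lemma 3.3 and Theorem 5.6, both applied with $\delta/2$. For the other parts, take $k$ samples by part *a*, with accuracy $\delta/(2k)$. At a cost of $\delta/2$ in probability, we may treat them as independent exact samples from the posterior.

For *b*, let $k=\lceil p^{-1}\ln(2/\delta)\rceil$ and return the most probable sample. An MPA of posterior probability at least $p$ is missed with probability at most $\delta/2$.

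For *c*, do the same with $k=\lceil2/\delta\rceil$. Given $o$, the samples and $a^*$ are exchangeable, so $a^*$ is strictly best with probability at most $1/(k+1)$.

For *d*, let $k=\lceil8/\delta^3\rceil$ and return the most frequent value of $X$. The squared errors of all frequencies have expected sum at most $1/k$. So all errors are at most $\delta/2$, except with probability $\delta/2$. □

## 6 LIMITS OF THE APPROACH

Our results concern typical observations and entropies of order below one. The next proposition shows that neither restriction can simply be dropped.

**Proposition 6.1** *a. For arbitrary observations, finding an MPA is NP-hard even if $h_{1/2}\le2$.*

*b. If one-way functions exist, Proposition 5.7.a fails when width is defined with Shannon entropy.*

**Proof.** *a.* Given a 3-CNF formula on $k$ variables, introduce a switch that is true with probability $2^{-k}$. If it is false, all other variables are false. Otherwise, the $k$ variables are fair coins, and one further variable per clause evaluates that clause. Then $\sum_a\sqrt{\Pr(a)}\le2$, so a single bag has $\frac12$-width at most 2. Observe the switch and all clauses to be true. An MPA has positive probability exactly if the formula is satisfiable.

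*b.* Take $k^2$ independent copies of a circuit for a one-way function on $k$ bits. Give each copy a switch as above, true with probability $1/k$, and observe the switches and outputs. One bag per copy gives Shannon width at most 2. Some switch is true except with probability $e^{-k}$. Any explanation of positive probability then inverts the function on the image of a uniformly random input. □

One might also try to obtain Proposition 5.7 by first computing a nearly optimal decomposition. To show the obstacle, we adapt a colouring reduction that C. Chekuri and S. Khanna used for vector scheduling [17]. We use D. Zuckerman's theorem that, for every $\varepsilon>0$, approximating the chromatic number of an $N$-vertex graph within $N^{1-\varepsilon}$ is NP-hard [18].

**Proposition 6.2** *Write $h=h_{1/2}$. Unless P = NP, there is no constant $c\ge1$ such that a decomposition of $\frac12$-width at most $c(h+\log_2|B|)$ can always be found in deterministic time $(2^h|B|)^c$.*

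**Proof.** Assume such an algorithm and fix an integer $k>64c$. Let $\Gamma$ be an $m$-colourable graph on $N$ vertices, with $m\le N$. We find in polynomial time an $m$-colouring without a monochromatic $k$-clique. By the elementary Ramsey bound, each colour class then has chromatic number $O(N^{1-1/k})$. Trying $m=1,2,\ldots$ with a time limit thus approximates the chromatic number within this factor. We may assume that $\Gamma$ has a $k$-clique and that $N$ is large. Let $b=\lceil(k+4)\log_2N\rceil$.

Form an auxiliary graph with $k$ *hubs* and a *gadget* between every two hubs. For each vertex $v$ of $\Gamma$, a gadget has a path between its hubs through *sites* $(v,1),\ldots,(v,m)$.

The network has $O=\emptyset$. A hub consists of $k^2b$ fair bits. Each gadget has a selector, made of as few fair bits as possible, whose values name all pairs $(Q,x)$ of a $k$-clique and a colour, with repetitions allowed. A site $(v,x')$ consists of $b$ children of the selector bits. These are independent fair bits if $v\in Q$ and $x'=x$, and are false otherwise. Any two bits in the same or adjacent auxiliary vertices receive a common constant child. Then $|B|\le2^b$.

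Given a proper colouring $\varphi$, put all selectors, constants and sites $(v,\varphi(v))$ in every bag. At most one of these sites per gadget is random for each selector value, so together these variables take at most $2^{k^2b}$ values. The remaining auxiliary graph is a forest and needs at most two adjacent vertices per bag. Hence $h\le3k^2b$. The assumed algorithm takes polynomial time and returns a decomposition of width below $k^3b/16$.

In each returned bag, retain the auxiliary vertices whose bits are all present. Every clique of the moral graph lies in a bag, so this gives a tree decomposition of the auxiliary graph. It has a bag $X$ whose removal leaves at most $k/2$ hubs in each component. By the width bound, $X$ contains fewer than $k/4$ hubs. It therefore separates at least $3k^2/32$ pairs of hubs.

In each corresponding gadget, $X$ contains a site on every path and so defines an $m$-colouring. If that colouring has a monochromatic $k$-clique, the $kb$ bits of its sites are uniform on an event of probability at least $2^{-b}$. They then have $H_{1/2}\ge(k-1)b$. If this happened in all these independent gadgets, the width would be at least $3k^2(k-1)b/32\ge k^3b/16$. So one of the colourings is as required, and we can check which. □

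## 7 CONCLUSIONS

Small treewidth and high probability are the two extremes of one condition: that few values matter in each bag of some tree decomposition. We have shown that, for observations generated by the network, this condition suffices for approximate posterior sampling in polynomial time, and for finding an exact MPA of non-negligible posterior probability. The decomposition need not be known.

The degree of our polynomial is very large, and we make no claim of practical efficiency. We leave open whether a low degree can be achieved, and whether an algorithm can also compete with decompositions that are chosen separately for every assignment.
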